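# ON MULTI-SCALE GRAPH REPRESENTATION LEARNING BEYOND FIRST ORDER

Claude

*Autonomous unpublished manuscript*

## 1 INTRODUCTION

Biological objects are observed at many resolutions, and a graph neural network (GNN) should give similar embeddings to two descriptions of one object. The paper *On Multi-Scale Graph Representation Learning* (Anonymous; "the source" below) proves this for networks that propagate by mixtures of heat kernels. When the weights inside clusters grow like $\omega\to\infty$, the embedding $F_\omega$ tends to the embedding $\underline F$ of the coarse graph. The underlying estimate is $O(\|L_{\rm reg}\|/\lambda_1(L_{\rm high}))$. Koke et al. (2026) extend the theorem to message passing networks, and Koke (2026a;b) extends the resolvent convergence to directed graphs. All of this work uses linear diffusion, for which we show that the rate $1/\omega$ cannot be improved.

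Here we prove the theorem for every monotone nonlinear diffusion law, and show that suitable laws break this barrier. For the $p$-Laplacian with $1\le p\le2$, the ratio in the source's estimate is raised to the power $p/(2p-2)$. The constants are absolute, the bound is uniform in graph size and diffusion time, and the exponent is optimal. The case $p=2$ recovers the source. At $p=1$ the two embeddings are *equal* once the ratio is small enough.

Several ideas come from elsewhere. Nonlinear propagation appears in the GNNs of Liu et al. (2021) and Fu et al. (2022). In optimization, nonsmooth penalties are known to be exact (Bertsekas, 1975) and sublinear penalty terms to converge faster (Wang et al., 2006; Wang & Yang, 2008). Exactness of a single resolvent step at $p=1$ is a form of the cluster recovery known for the network Lasso and convex clustering (Jung et al., 2018; Sun et al., 2021). Our contribution is the sharp coarse-graining law between the two endpoints, its validity for flows and networks, and the treatment of arbitrary diffusion laws together with a converse.

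## 2 LINEAR PROPAGATION IS CONSISTENT ONLY TO FIRST ORDER

Let $G$ be a finite undirected graph on $V$, with node weights $\mu_x>0$, total mass $M=\mu(V)$ and edge weights $W=W^{\rm high}+W^{\rm reg}$. Both summands are symmetric and nonnegative, and $W^{\rm high}\neq0$. The Laplacian is $(Lu)_x=\mu_x^{-1}\sum_yW_{xy}(u_x-u_y)$.

The *clusters* are the connected components of $W^{\rm high}$. They form the nodes of the coarse graph $\underline G$, whose node and edge weights are obtained by summation. The map $J^\downarrow$ takes $\mu$-averages over clusters, and $J^\uparrow$ copies coarse values back to $V$. We write $G_\omega$ for the graph with weights $\omega W^{\rm high}+W^{\rm reg}$. As in the source, final node features $X$ give the embedding $F_i=\sum_x\mu_x|X_{xi}|$, and the coarse network receives $J^\downarrow$ of the input.

**Proposition 2.1.** *Let $\psi\not\equiv0$ be the Laplace transform of a finite signed measure on $(0,\infty)$. There are a graph with four nodes and an input $f$ for which the network $f\mapsto\mathrm{ReLU}(\psi(L)f)$ satisfies*
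$$\liminf_{\omega\to\infty}\ \omega\,|F_\omega-\underline F|>0 .$$

The proof is in Appendix D. The reason is that an edge inside a cluster has to carry a current of order one. Under a linear law, this requires a feature difference of order $1/\omega$. Reweighting, say $W\mapsto W^2$, is no remedy, because it does not commute with summing parallel edges. We therefore change how the current depends on the feature difference.

## 3 NONLINEAR DIFFUSION YIELDS HIGHER-ORDER AND EXACT CONSISTENCY

A **flux law** is an odd nondecreasing function $\phi$ that is continuous and positive on $(0,\infty)$. It may jump at zero, where we assign it the interval $[-\phi(0+),\phi(0+)]$. Put
$$\phi^{-1}(y)=\sup\big(\{0\}\cup\{r>0:\phi(r)\le y\}\big).$$
This tends to zero as $y\downarrow0$, and it vanishes for $y<\phi(0+)$. The nonlinear Laplacian $\mathcal Lu$ is the set of vectors $g$ of the form
$$g_x=\mu_x^{-1}\sum_yW_{xy}\,j_{xy},\qquad j_{xy}=-j_{yx}\in\phi(u_x-u_y).$$
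The law $\phi_p(r)=\operatorname{sign}(r)|r|^{p-1}$ gives the $p$-Laplacian. For $s,t\ge0$, the map
$$T_{s,t}=e^{-t\mathcal L}\circ(I+s\mathcal L)^{-1}$$
performs one resolvent step and then diffuses for time $t$. It is single-valued and nonexpansive (Appendix B).

**Definition 3.1.** *Let $\hat\psi$ be a signed measure on $[0,\infty)^2$, of total variation at most one and with no atom at $(0,0)$. Its **propagation operator** is*
$$\psi(\mathcal L)f=\int T_{s,t}f\;d\hat\psi(s,t).$$
*It is **$s_0$-implicit** if $\hat\psi$ is supported in $\{s\ge s_0\}$, where $s_0>0$.*

For $\phi=\phi_2$ and measures supported on $\{s=0\}$, these are the source's propagation matrices, up to scalar factors. An atom at the origin has to be excluded there too. The source's resolvent powers can also be written as implicit operators.

We measure signals by $\|u\|_\infty$ and by $\|u\|_r=(M^{-1}\sum_x\mu_x|u_x|^r)^{1/r}$, and abbreviate $\|u\|=\|u\|_2$. Underlined objects belong to $\underline G$. Throughout, $m>0$ is a bound on $\|f\|_\infty$. The coarse-graining error is
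$$D_{s,t}f=T_{s,t}f-J^\uparrow\underline T_{s,t}J^\downarrow f .$$

Let $\mu_{\min}$ be the least node weight and $w_{\min}$ the least positive entry of $W^{\rm high}$.

**Theorem 3.2.** *For every flux law, every $s>0$ and every $t\ge0$,*
$$\|D_{s,t}f\|_\infty\le\frac{M}{2\mu_{\min}}\;\phi^{-1}\!\Big(\frac{Mm}{s\,w_{\min}}\Big).\tag{1}$$
*Moreover, for each $t>0$ we have $D_{0,t}f\to0$ on $G_\omega$ as $\omega\to\infty$. This convergence is uniform for bounded $f$ and bounded $W^{\rm reg}$.*

The bound (1) does not involve the regular edges, but it grows with the graph. Our main estimate removes the dependence on size. Let $\lambda$ be the least nonzero eigenvalue of the *linear* Laplacian $L_{\rm high}$, and set
$$d=\max_x\mu_x^{-1}\sum_yW^{\rm reg}_{xy}\le\|L_{\rm reg}\|,\qquad \varepsilon(s)=\frac{d+m^{2-p}/s}{\lambda},\qquad p'=\frac p{p-1}.$$

**Theorem 3.3.** *Let $\phi=\phi_p$ with $1\le p\le2$. If $s>0$ and $4\varepsilon(s)<1$, then*
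$$\sup_{t\ge0}\|D_{s,t}f\|\le\sqrt2\,\big(4\varepsilon(s)\big)^{p'/2}\,\|f\|.\tag{2}$$
*For $p=1$ the right side is zero. Without the resolvent step, for every $t>0$,*
$$\|D_{0,t}f\|\le C_p\,\varepsilon(t)\,m,\tag{3}$$
*where $C_p=40+12p'$ for $p>1$ and $C_1=40$.*

At $p=2$ and $t=0$, inequality (2) is the source's resolvent estimate with an explicit constant.

Now consider a network with $K$ layers
$$X\mapsto\rho\Big(\sum_k[\psi_k(\mathcal L)X]\,\Theta_k+\mathbb 1b^\top\Big).$$
Propagation acts on each column. The activation $\rho$ acts entrywise, is 1-Lipschitz and fixes zero. Choose $\Gamma\ge1$ and $\beta$ such that in every layer $\sum_k\max_j\sum_i|(\Theta_k)_{ij}|\le\Gamma$ and $\|b\|_\infty\le\beta$. For an input $X$, take $m\ge\Gamma^K(\max_{x,i}|X_{xi}|+K\beta)$.

**Theorem 3.4.** *For every flux law and every such network, $F_\omega\to\underline F$. If all propagation operators are $s_0$-implicit, then on every graph*
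$$\frac{\|F-\underline F\|_\infty}{M}\le K\Gamma^K\,\frac{M}{2\mu_{\min}}\,\phi^{-1}\!\Big(\frac{Mm}{s_0w_{\min}}\Big).$$
*If in addition $\phi=\phi_p$ with $1\le p\le2$, and $4\varepsilon(s_0)<1$, then*
$$\frac{\|F-\underline F\|_\infty}{M}\le\sqrt2\,K\Gamma^Km\,\big(4\varepsilon(s_0)\big)^{p'/2}.$$
*In particular, for $p=1$ we have $F=\underline F$ whenever $\lambda>4(d+m/s_0)$.*

**Table 1:** Embedding error per unit mass for implicit networks on $G_\omega$.

| Flux law | Fixed graph | All graphs with given $d$ and $\lambda$ at $\omega=1$ |
|---|---|---|
| $p=2$ (the source) | $\omega^{-1}$ | $\omega^{-1}$ |
| $1<p<2$ | $\omega^{-1/(p-1)}$ | $\omega^{-p/(2p-2)}$ |
| $p=1$ | $0$ for large $\omega$ | $0$ for large $\omega$ |

The next theorem shows that these rates are attained, and that the form of $\mathcal L$ is forced.

**Theorem 3.5.** *In (a) and (b), the network is $f\mapsto\mathrm{ReLU}(T_{1,0}f)$ and $m=1$.*

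*(a) For $1<p\le2$ and $0<\varepsilon\le1$, there are a path with $d=1$ and $\varepsilon(1)=\varepsilon$, and an input, such that*
$$|F-\underline F|/M\ge\tfrac18(\varepsilon/4)^{p'/2}.$$

*(b) If $\phi(0+)=0$, there are a two-node graph and an input such that, for all large $\omega$,*
$$|F_\omega-\underline F|\ge\tfrac12\phi^{-1}\big(1/(2\omega)\big)>0.$$
*Thus implicit networks are always exactly consistent for large $\omega$ if and only if $\phi$ jumps at zero.*

*(c) Let $\gamma:[0,\infty)\times\mathbb R\to\mathbb R$ be continuous, with $\gamma(0,\cdot)=0$, and odd and nondecreasing in its second argument. Define a layer $f\mapsto u$ by*
$$\mu_x(u_x-f_x)+\sum_y\gamma(W_{xy},u_x-u_y)=0 .$$
*Then $u_\omega\to J^\uparrow\underline u$ for all graphs and inputs if and only if $\gamma(W,r)=W\phi(r)$ for a flux law $\phi$.*

The faster rates have a price: each resolvent step is a strongly convex minimization rather than a linear solve. We make no empirical claims. The rates also compare $G$ with its own coarse graph. In the source's Coulomb example the regular weights drift with $\omega$, and comparison with the limiting graph adds an error controlled by Lemma B.2(c). That error tends to zero, but we claim no faster rate for it.

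## MEANINGFULNESS STATEMENT

A model that links molecular and larger biological scales should be able to treat a tightly bound unit as one object. Linear diffusion does so only up to an error inversely proportional to the binding strength. The results above show how the diffusion law determines this error, and which laws remove it altogether.

## REFERENCES

Anonymous. On multi-scale graph representation learning. Manuscript under double-blind review.

P. Bénilan and M. G. Crandall. Completely accretive operators. In *Semigroup Theory and Evolution Equations*. Dekker, 1991.

D. P. Bertsekas. Necessary and sufficient conditions for a penalty method to be exact. *Mathematical Programming*, 9, 1975.

H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

G. Fu, P. Zhao, and Y. Bian. $p$-Laplacian based graph neural networks. In *ICML*, 2022.

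A. Jung, N. Tran, and A. Mara. When is network Lasso accurate? *Frontiers in Applied Mathematics and Statistics*, 3, 2018.

C. Koke. Large coupling convergence beyond definiteness. arXiv:2601.18055, 2026a.

C. Koke. Di-graphs with tightly connected clusters: Effective graph Laplacians and resolvent convergence. arXiv:2601.18057, 2026b.

C. Koke, Y. Shen, A. Saroha, M. Eisenberger, B. Rieck, M. Bronstein, and D. Cremers. Graph neural networks are not continuous across graph resolutions. In *ICML*, 2026. arXiv:2605.31315.

X. Liu et al. Elastic graph neural networks. In *ICML*, 2021.

L. Lovász and M. Simonovits. The mixing rate of Markov chains, an isoperimetric inequality, and computing the volume. In *FOCS*, 1990.

J. Matoušek. On embedding expanders into $\ell_p$ spaces. *Israel Journal of Mathematics*, 102, 1997.

I. J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44, 1938.

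D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, 22, 2021.

S. Wang and X. Q. Yang. A power penalty method for linear complementarity problems. *Operations Research Letters*, 36, 2008.

S. Wang, X. Q. Yang, and K. L. Teo. Power penalty method for a linear complementarity problem arising from American option valuation. *Journal of Optimization Theory and Applications*, 129, 2006.

## A COARSE-GRAINING NONLINEAR DIFFUSIONS

This appendix proves Theorems 3.2 and 3.3, using the standard facts collected in Appendix B.

Dividing $\mu$ and $W$ by $M$ changes neither theorem, so we assume $M=1$. Write $\langle u,h\rangle=\sum_x\mu_xu_xh_x$. Then $P=J^\uparrow J^\downarrow$ is the orthogonal projection onto signals that are constant on clusters. Orient each edge $e=(x,y)$ once, and put $\nabla_eu=u_x-u_y$. For $g\in\mathcal Lu$, summation by parts gives
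$$\langle g,h\rangle=\sum_eW_e\,j_e\nabla_eh .$$
If also $\underline g\in\underline{\mathcal L}\,\underline u$ and $Ph=h$, then
$$\langle g-J^\uparrow\underline g,h\rangle=\sum_{e\text{ between clusters}}W^{\rm reg}_e\,(j_e-\underline j_e)\nabla_eh,\qquad \underline j_e\in\phi(\nabla_eJ^\uparrow\underline u).\tag{4}$$
This holds because coarse weights are sums of fine weights.

We split the error orthogonally:
$$u-J^\uparrow\underline u=q+v,\qquad q=u-Pu,\qquad v=Pu-J^\uparrow\underline u .$$
For an edge between clusters, put $a=\nabla_eu$ and $b=\nabla_eJ^\uparrow\underline u$. Then $\nabla_ev=a-b-\nabla_eq$. Monotonicity gives $(j_e-\underline j_e)(a-b)=|j_e-\underline j_e|\,|a-b|$, and hence
$$-(j_e-\underline j_e)\nabla_ev\le|j_e-\underline j_e|\,\big(|\nabla_eq|-|a-b|\big).\tag{5}$$

Below, $u(t)=T_{s,t}f$ and $\underline u(t)=\underline T_{s,t}J^\downarrow f$. Their right derivatives are $-g(t)$ and $-\underline g(t)$.

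### A.1 Arbitrary flux laws

*Proof of Theorem 3.2.* Put $\delta=\phi^{-1}(m/(sw_{\min}))$, which we may assume finite.

**Step 1: differences along heavy edges.** Fix $t$. By Lemma B.2(b), $\|g\|_\infty\le2m/s$. Suppose $W^{\rm high}_{xy}>0$ and $u_x>u_y$, and let $S=\{u\ge u_x\}$. All currents leaving $S$ are nonnegative, and $\langle g,\mathbb 1\rangle=0$. Therefore
$$w_{\min}\,\phi(u_x-u_y)\le\langle g,\mathbb 1_S\rangle\le\tfrac12\|g\|_1.\tag{6}$$
The right side is at most $m/s$. So $|\nabla_eu|\le\delta$ on every edge of $W^{\rm high}$.

**Step 2: a barrier.** We bound partial sums by a concave function of mass, a device in the spirit of Lovász & Simonovits (1990). Let $z=u-J^\uparrow\underline u$. Conservation of mass gives $\langle z,\mathbb 1\rangle=0$. Fix $c>\delta/(2\mu_{\min})$ and define
$$B(t)=\max_{S\subseteq V}\Big[\langle z(t),\mathbb 1_S\rangle-c\,\mu(S)\big(1-\mu(S)\big)\Big]\ge0 .$$
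Let $S$ be a maximizer, $x\in S$ and $y\notin S$. Comparison with $S\setminus\{x\}$ and $S\cup\{y\}$ gives
$$z_x\ge c\big(1-2\mu(S)+\mu_x\big),\qquad z_y\le c\big(1-2\mu(S)-\mu_y\big).$$
Thus $z_x-z_y>\delta$. Inside a cluster $\nabla z=\nabla u$, so by Step 1 no heavy edge leaves $S$. Hence $S$ is a union of clusters. By (4) and monotonicity,
$$\langle g-J^\uparrow\underline g,\mathbb 1_S\rangle\ge0\qquad\text{for all }g\in\mathcal Lu,\ \underline g\in\underline{\mathcal L}\,\underline u.\tag{7}$$
This also holds for $S=\emptyset$ and $S=V$.

At $t=0$, choose $g=(f-u)/s$ and $\underline g=(J^\downarrow f-\underline u)/s$ in (7). This gives $\langle z,\mathbb 1_S\rangle\le0$, so $B(0)=0$.

The function $B$ is a maximum of finitely many Lipschitz functions. At almost every time, its derivative equals that of any maximizing term, which is nonpositive by (7). Therefore $B\equiv0$. Taking singletons and their complements yields $|z_x|\le c$. Letting $c$ decrease to $\delta/(2\mu_{\min})$ proves (1).

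**Step 3: the case $s=0$.** Now $\|g(t)\|_1\le\|g(t)\|\le m/t$ by Theorem B.1. Inequality (6) shows that $q(t)\to0$ as $w_{\min}\to\infty$, for every $t>0$ and uniformly in $f$ and $W^{\rm reg}$. Since $v(0)=0$, equations (4) and (5) give
$$\tfrac12\|v(t)\|^2\le2\phi(2m)\int_0^t\sum_eW_e^{\rm reg}|\nabla_eq(r)|\,dr .$$
As $\|q\|_\infty\le2m$, dominated convergence finishes the proof. $\square$

### A.2 Two inequalities for power laws

From now on $\phi=\phi_p$ with $1\le p\le2$. Set
$$E(u)=\sum_eW_e|\nabla_eu|^p,\qquad Y=\|q\|_p^p,$$
and define $E_{\rm high}$ and $E_{\rm reg}$ in the same way. Then $\mathcal L=\partial(E/p)$, and $\langle g,u\rangle=E(u)$ for $g\in\mathcal Lu$. For $p=1$, every power with exponent $1/p'$ or $p-1$ is read as $1$. Convexity gives
$$E_{\rm reg}(h)\le2^{p-1}d\,\|h\|_p^p.\tag{8}$$

**Lemma A.1.** *For $g\in\mathcal Lu$,*
$$\tfrac\lambda2Y\le\langle g,q\rangle+(2dY)^{1/p}E(u)^{1/p'}.$$

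*Proof.* We first show that $E_{\rm high}(u)\ge\lambda Y/2$. This is a standard extrapolation of the spectral gap (Schoenberg, 1938; cf. Matoušek, 1997). For complex $h$, the definition of $\lambda$ gives
$$\sum_eW_e^{\rm high}|\nabla_eh|^2\ge\lambda\sum_R\frac1{2\mu(R)}\sum_{x,y\in R}\mu_x\mu_y|h_x-h_y|^2,\tag{9}$$
where $R$ runs over the clusters. For $p=2$ take $h=u$. For $p<2$ take $h=e^{i\xi u}$ and integrate in $\xi$, using
$$\int_0^\infty|e^{i\xi a}-e^{i\xi b}|^2\,\xi^{-1-p}\,d\xi=c_p|a-b|^p,\qquad0<c_p<\infty.$$
In both cases we obtain (9) for $u$ with exponent $p$ in place of $2$. By Jensen's inequality in $y$, its right side is at least $\lambda Y/2$.

On heavy edges $\nabla q=\nabla u$, so
$$\langle g,q\rangle=E_{\rm high}(u)+\sum_eW^{\rm reg}_ej_e\nabla_eq .$$
By Hölder's inequality and (8), the last sum has absolute value at most $E(u)^{1/p'}(2dY)^{1/p}$. $\square$

For $p<2$ the flux law is not Lipschitz. The next lemma avoids this difficulty by discarding the edges on which monotonicity already gives the right sign.

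**Lemma A.2.** *For $g\in\mathcal Lu$ and $\underline g\in\underline{\mathcal L}\,\underline u$,*
$$-\langle g-J^\uparrow\underline g,v\rangle\le2d\,\min\big\{Y,\ Y^{1/p'}\|v\|\big\}.$$

*Proof.* Use (4) with $h=v$. By (5), only edges with $|a-b|<|\nabla_eq|$ can contribute positively. On these edges,
$$|j_e-\underline j_e|\le2^{2-p}|a-b|^{p-1}\le2^{2-p}|\nabla_eq|^{p-1}.$$
Hence the left side is at most
$$2^{2-p}\sum_eW_e^{\rm reg}\,|\nabla_eq|^{p-1}\min\{|\nabla_eq|,|\nabla_ev|\}.$$
The first bound follows from (8). The second follows from Hölder's inequality, (8) and $\|v\|_p\le\|v\|$. $\square$

### A.3 The sharp estimate

*Proof of (2).* Replace $f$ by $f/m$, $W$ by $sm^{p-2}W$ and $t$ by $t/s$. By homogeneity, this reduces the claim to $m=s=1$, with $\varepsilon=(1+d)/\lambda$. Put $\kappa=(4\varepsilon)^{p'}$. Since $\|q\|_\infty\le2$,
$$\|q\|^2\le2Y.\tag{10}$$

By Lemma B.2(b), $\|g(t)\|_\infty\le2$. Hence
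$$\|g\|_{p'}\le2^{1-2/p'}\|g\|^{2/p'}\le2^{1/p}\|g\|^{2/p'}.$$
Let $H(t)=\|g(t)\|^2+E(u(t))$. Lemma A.1 and two applications of Hölder's inequality give
$$\tfrac\lambda2Y\le(2Y)^{1/p}\big(\|g\|^2\big)^{1/p'}+(2dY)^{1/p}E(u)^{1/p'}\le\big(2(1+d)Y\big)^{1/p}H^{1/p'}.$$
The left side equals $2(1+d)Y/(4\varepsilon)$. Therefore, at all times,
$$2(1+d)\,Y\le\kappa H.\tag{11}$$
For $p=1$ this says $Y=0$, and it follows from $4\varepsilon<1$.

Next we bound $H$. Put $u_0=u(0)$ and $g_0=f-u_0\in\mathcal Lu_0$. Then
$$\|f\|^2=\|u_0\|^2+2E(u_0)+\|g_0\|^2 .$$
By Theorem B.1, $\|g(t)\|\le\|g_0\|$. Almost everywhere we also have $\frac{d}{dt}E(u)=-p\|g\|^2$ and $\frac{d}{dt}\|u\|^2=-2E(u)$. Consequently
$$H(t)\le\|f\|^2,\qquad2\int_0^\infty H\,dt\le\tfrac2pE(u_0)+\|u_0\|^2\le\|f\|^2.\tag{12}$$

Apply Lemma A.2 at $t=0$ with $g_0$ and $J^\downarrow f-\underline u(0)$. Its left side is then $\|v(0)\|^2$, so $\|v(0)\|^2\le2dY(0)$. Along the flow, the same lemma gives $\frac{d}{dt}\|v\|^2\le4dY$. Combining these bounds with (10)–(12),
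$$\|D_{1,t}f\|^2=\|q(t)\|^2+\|v(t)\|^2\le2Y(t)+2dY(0)+4d\int_0^\infty Y\le\frac{1+2d}{1+d}\,\kappa\|f\|^2 .$$
This is at most $2\kappa\|f\|^2$. $\square$

### A.4 Diffusion without a resolvent step

*Proof of (3).* By homogeneity take $m=1$, so that (10) holds. Put $\eta=8d/\lambda$. If $\eta>1$, the claim follows from $\|D_{0,t}f\|\le2$. So assume $\eta\le1$.

For $p>1$, Young's inequality and $p'\ge2$ give
$$(2dY)^{1/p}E^{1/p'}=(\lambda Y/4)^{1/p}(\eta^{p'-1}E)^{1/p'}\le\tfrac\lambda4Y+\eta E.$$
For $p=1$ the final bound is immediate. Lemma A.1 thus yields
$$\tfrac\lambda4Y\le\langle g,q\rangle+\eta E(u).\tag{13}$$

**Step 1: the component $q$.** We have $\|g(t)\|\le1/t$ and $2\int_0^\infty E(u)\le1$. Since the energy decreases, $E(u(t))\le1/(2t)$. From (10) and (13),
$$\|q\|^2\le\frac8{\lambda t}\|q\|+\frac{32d}{\lambda^2t},\qquad\text{so}\qquad\|q(t)\|\le\frac{8/t+\sqrt{32d/t}}\lambda\le11\,\varepsilon(t).$$
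If $d=0$, then $v\equiv0$ by Lemma A.2 and we are done. Assume $d>0$.

**Step 2: the component $v$ for $p>1$.** Let $Z=\|q\|^2$. By (13) and (10),
$$\dot Z\le-\tfrac\lambda2Y+2\eta E\le-\tfrac\lambda4Z+2\eta E .$$
The second bound gives $Z(r)\le e^{-\lambda r/4}+\eta$. Integrating the first then gives
$$\tfrac\lambda2\int_r^\infty Y\le e^{-\lambda r/4}+2\eta.\tag{14}$$
Set $r_k=4k/\lambda$ and $n=\lceil\log(1/\eta)\rceil$. For $k<n$ we have $\eta\le e^{-k}$, so the mean of $Y$ on $[r_k,r_{k+1}]$ is at most $\frac32e^{-k}$. Jensen's inequality gives
$$\int_{r_k}^{r_{k+1}}Y^{1/p'}\le\frac6\lambda\,e^{-k/p'}.$$
By Lemma A.2, $\frac{d}{dt}\|v\|\le2dY^{1/p'}$ almost everywhere. Since $v(0)=0$, summation yields $\|v\|\le12(1+p')d/\lambda$ on $[0,r_n]$.

After time $r_n$, Lemma A.2 and (14) show that $\|v\|^2$ increases by at most $4d\int_{r_n}^\infty Y\le3\eta^2$. Thus $\|v\|\le(26+12p')d/\lambda$ at all times. With Step 1 this proves (3) for $p>1$.

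**Step 3: the component $v$ for $p=1$.** Fix a cluster $R$ and let $o(t)=\max_Ru-\min_Ru$. When $o>0$, the sets $S$ of maximizers and $S'$ of minimizers in $R$ are disjoint. Applying (9) to $\mathbb 1_S$ gives
$$W^{\rm high}(S,R\setminus S)\ge\lambda\,\mu(S)\big(1-\mu(S)/\mu(R)\big),$$
and likewise for $S'$. At almost every time, each maximizing coordinate has the same derivative as the maximum, and similarly for the minimum. Averaging the flow equation over $S$ and over $S'$, and using $|j_e|\le1$, we obtain
$$\dot o\le-\lambda\Big(2-\frac{\mu(S)+\mu(S')}{\mu(R)}\Big)+2d\le-\tfrac34\lambda\qquad\text{a.e. on }\{o>0\}.$$
Since $o(0)\le2$, we have $Y=0$ from time $8/(3\lambda)$ on. By Lemma A.2, $\|v\|$ grows at rate at most $2d$ before this time and does not grow afterwards. So $\|v\|\le6d/\lambda$, and (3) follows. $\square$

## B NONLINEAR RESOLVENTS AND SEMIGROUPS

The operator $\mathcal L$ is the subdifferential of the finite convex function
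$$\mathcal E(u)=M^{-1}\sum_eW_e\int_0^{|\nabla_eu|}\phi(r)\,dr$$
with respect to the inner product of $\|\cdot\|$. We use the following classical results (Brézis, 1973, Chapters II–IV).

**Theorem B.1.** *Let $\mathcal E$ be a finite convex function on a finite-dimensional Hilbert space, minimized at $0$, and let $\mathcal L=\partial\mathcal E$.*

*(a) For $s\ge0$, the resolvent $R_s=(I+s\mathcal L)^{-1}$ is everywhere defined, single-valued and nonexpansive. It fixes $0$ and depends continuously on $s$.*

*(b) The inclusion $-\dot u\in\mathcal Lu$ with $u(0)=u_0$ has a unique Lipschitz solution. It is $u(t)=e^{-t\mathcal L}u_0=\lim_nR_{t/n}^{\,n}u_0$.*

*(c) The right derivative $-g(t)$ exists for all $t\ge0$, and $g(t)$ is the element of least norm in $\mathcal Lu(t)$. Its norm is nonincreasing and at most $\|u_0\|/t$. Almost everywhere, $\frac{d}{dt}\mathcal E(u)=-\|g\|^2$.*

The maximum principles we need are also standard (cf. Bénilan & Crandall, 1991). We include their proofs.

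**Lemma B.2.** *Let $\phi$ be any flux law and $\|f\|_\infty\le m$.*

*(a) The map $T_{s,t}$ is nonexpansive in $\|\cdot\|_\infty$.*

*(b) For $s>0$, the right derivative of $t\mapsto T_{s,t}f$ has maximum norm at most $2m/s$.*

*(c) For two edge weightings $W,W'$ with the same node weights,*
$$\|T^W_{s,t}f-T^{W'}_{s,t}f\|_\infty\le(s+t)\,\phi(2m)\max_x\mu_x^{-1}\sum_y|W_{xy}-W'_{xy}| .$$

*Proof.* (a) Let $u=R_sf$, $u'=R_sf'$ and $S=\{u-u'>\|f-f'\|_\infty\}$. Sum the difference of the two resolvent equations over $S$ with weights $\mu$. Internal edges cancel, and on edges leaving $S$ we have $j\ge j'$. Hence
$$\sum_{x\in S}\mu_x(u_x-u'_x)\le\sum_{x\in S}\mu_x(f_x-f'_x),$$
which forces $S=\emptyset$. Exchange $f$ and $f'$, and pass to the flow by Theorem B.1(b).

(b) Let $u_0=R_sf$ and $g_0=(f-u_0)/s$, so that $\|g_0\|_\infty\le2m/s$. Since $u_0=R_h(u_0+hg_0)$, part (a) gives $\|R_hu_0-u_0\|_\infty\le2mh/s$. Iteration gives the same bound for $e^{-h\mathcal L}u_0-u_0$. Now apply the nonexpansive map $e^{-t\mathcal L}$.

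(c) The vector $R^W_sf$ solves the resolvent equation for $W'$ with right side
$$f_x+s\mu_x^{-1}\sum_y(W'_{xy}-W_{xy})j_{xy},\qquad|j_{xy}|\le\phi(2m).$$
Part (a) gives the claim for $t=0$. Iteration and Theorem B.1(b) give the rest. $\square$

## C PROOFS FOR DEEP NETWORKS

We first bound node embeddings, following the layerwise argument of the source. Let $\|\cdot\|_*$ be either $\|\cdot\|$ or $\|\cdot\|_\infty$. For a feature matrix, take the maximum of this norm over its columns. Put
$$\delta_*=\max_k\int\sup_{\|f\|_\infty\le m}\|D_{s,t}f\|_*\;d|\hat\psi_k|(s,t).$$

**Theorem C.1.** *The final node features satisfy $\|X^K-J^\uparrow\underline X^K\|_*\le K\Gamma^K\delta_*$.*

*Proof.* Lemma B.2(a) gives $\|X^\ell\|_\infty\le\Gamma\|X^{\ell-1}\|_\infty+\beta$, so all features are bounded by $m$.

In both norms, $J^\uparrow$ is an isometry, while $J^\downarrow$ and $\underline T_{s,t}$ are nonexpansive. Put $e_\ell=\|J^\downarrow X^\ell-\underline X^\ell\|_*$. Then
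$$\|\psi_k(\mathcal L)X^\ell-J^\uparrow\psi_k(\underline{\mathcal L})\underline X^\ell\|_*\le\delta_*+e_\ell .$$
The map $J^\uparrow$ commutes with $\rho$ and preserves constants, and $J^\downarrow J^\uparrow=I$. Hence
$$e_{\ell+1}\le\|X^{\ell+1}-J^\uparrow\underline X^{\ell+1}\|_*\le\Gamma(\delta_*+e_\ell).$$
Since $e_0=0$, the claim follows by induction. $\square$

*Proof of Theorem 3.4.* For each channel $i$,
$$|F_i-\underline F_i|\le\sum_x\mu_x\big|X^K_{xi}-(J^\uparrow\underline X^K)_{xi}\big|\le MK\Gamma^K\delta_* .$$
The two quantitative claims follow from (1) and (2).

For general propagation operators, the integrand defining $\delta_*$ is at most $2m$. By Theorem 3.2, it tends to zero on $G_\omega$ at every $(s,t)\ne(0,0)$. Dominated convergence gives $F_\omega\to\underline F$. $\square$

## D LOWER BOUNDS AND THE CONVERSE

All node weights in this appendix equal one unless stated otherwise.

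**Proof of Proposition 2.1.** The function $\psi^2$ is smooth on $(0,\infty)$, is not identically zero, and tends to zero at infinity. So there is $\nu>0$ with $\psi(\nu)\ne0$ and $|\psi|'(\nu)<0$.

Take the path with edge weights $\nu,\omega,\nu$, whose middle edge is the only heavy one, and let $f=(1,0,0,-1)$. The vector $J^\downarrow f$ is an eigenvector of $\underline L$ with eigenvalue $\nu$, so $\underline F=|\psi(\nu)|$.

On vectors $(y_1,y_2,-y_2,-y_1)$, the Laplacian acts as
$$\begin{pmatrix}\nu&-\nu\\-\nu&\nu+2\omega\end{pmatrix}.$$
Let $x\sim\nu/(2\omega)$ be the positive root of $\nu x^2+2\omega x=\nu$. The eigenvectors are $(1,x)$, with eigenvalue $\nu(1-x)$, and $(-x,1)$, whose eigenvalue tends to infinity. So $\psi(L)f$ has coordinates
$$y_1=\psi(\nu-\nu x)+O(x^2),\qquad y_2=x\psi(\nu)+o(x).$$
Since $F_\omega=|y_1|+|y_2|$,
$$F_\omega-\underline F=x\big(|\psi(\nu)|-\nu|\psi|'(\nu)\big)+o(x),$$
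and the bracket is positive. $\square$

**Proof of Theorem 3.5(a).** Put $\omega=1/\varepsilon\ge1$ and $n_0=(4\omega)^{(p'-2)/2}\ge1$. Choose an even integer $n\in[n_0,2n_0]$.

Take the path on $1,\dots,2n$. The edge $\{k,k+1\}$ is heavy with weight $\omega$ for odd $k$, and regular with weight $1$ for even $k$. Then $\lambda=2\omega$, $d=1$ and $\varepsilon(1)=\varepsilon$. For the input $f_x=(-1)^x$ we have $J^\downarrow f=0$, so $\underline F=0$.

Let $u=T_{1,0}f$ and $A=\sum_x|u_x|$. Summing the resolvent equation over $x\le k$ gives
$$W_{k,k+1}\,\phi_p(u_{k+1}-u_k)=\mathbb 1_{\{k\text{ odd}\}}+\sum_{x\le k}u_x .$$
Suppose that $A<1/(4\omega)$, and put $\delta=(4\omega)^{1-p'}$. The increment $u_{k+1}-u_k$ is then at least $(3/(4\omega))^{p'-1}\ge3\delta$ for odd $k$, and at least $-\delta$ for even $k$. Thus $u_{x+n}-u_x\ge n\delta$ for $1\le x\le n$. Summing over these pairs gives
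$$A\ge n^2\delta\ge n_0^2\delta=1/(4\omega),$$
a contradiction. So $A\ge1/(4\omega)$.

Since $\sum_xu_x=0$, we have $F=A/2$. Therefore
$$\frac FM=\frac A{4n}\ge\frac1{8n_0\cdot4\omega}=\tfrac18(\varepsilon/4)^{p'/2}.\qquad\square$$

**Proof of Theorem 3.5(b).** Take one heavy edge of weight $\omega$ and $f=(1,-1)$. Then $\underline F=0$ and $T_{1,0}f=(y,-y)$, where $y>0$ solves $y+\omega\phi(2y)=1$. So $F_\omega=y$, and $y\to0$. Once $y<1/2$ we have $\phi(2y)>1/(2\omega)$, which gives the bound. Conversely, if $\phi(0+)>0$, the first bound of Theorem 3.4 vanishes for large $\omega$. $\square$

**Proof of Theorem 3.5(c).** The layer is well defined, since $u$ minimizes a strongly convex function. Sufficiency follows from (1).

For necessity, take a cluster $\{a,b\}$ with $\mu_a=\mu_b=\frac12$, and a third node $c$. Give the regular edges $ac$ and $bc$ weights $\alpha,\alpha'\ge0$. For $r\in\mathbb R$ choose
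$$f_a=f_b=-\gamma(\alpha+\alpha',r),\qquad f_c=r+\gamma(\alpha+\alpha',r).$$
The coarse solution is $(0,r)$, so by assumption $u_\omega\to(0,0,r)$. Passing to the limit in the equation at $c$ gives
$$\gamma(\alpha,r)+\gamma(\alpha',r)=\gamma(\alpha+\alpha',r).$$
By continuity, $\gamma(W,r)=W\phi(r)$ with $\phi=\gamma(1,\cdot)$.

If $\phi(r)=0$ for some $r>0$, the input $(0,r)$ on a single heavy edge is left unchanged for every $\omega$. This contradicts convergence, so $\phi$ is a flux law. $\square$

**The resolvent step cannot be dropped from (2).** Let $p=1$. Take a heavy edge $ab$ of weight $\omega$, a regular edge $ac$ of weight $1$, and $(f_a,f_b,f_c)=(1,-1,\frac12)$. Under the fine flow, $u_c$ rises at unit speed until $t_1=1/(2\omega+4)$, and it never falls faster than unit speed. Under the coarse flow, its value is $\frac12-t$ for $t\le\frac13$. Hence
$$(D_{0,t}f)_c\ge\frac1{\omega+2}\qquad\text{for }t_1\le t\le\tfrac13 .$$
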